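# Sparse System Identification at the Gaussian Rate: Logarithmically Many Experiments Are Sufficient, and Necessary at Near-Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract—** An unstructured Gaussian matrix recovers all $s$-sparse vectors of length $n$ from $O(s\log(en/s))$ measurements. We ask whether this rate can be reached when the vector is an impulse response and each of $q$ experiments records consecutive output samples. For one experiment and $s=n^{1-o(1)}$, we prove that, whatever the input, uniform recovery by $\ell_1$ minimization requires at least a constant times $\min\{n,\ s\log^{4/5}(en/s)\log^{1/5}n\}$ samples. When $s$ is proportional to $n$, it requires $(1-o(1))n$ samples. The same bounds hold for every decoder that is stable in $\ell_1$ with a fixed constant.

More generally, if $s=n^{1-o(1)}$ and at most $n/2$ samples are taken, the Gaussian rate requires $\Omega(\log n)$ experiments. This order is sharp. At every sparsity, $O(\log n)$ experiments with independent white Gaussian inputs give the restricted isometry property, with any fixed constant and with high probability, from $O(s\log(en/s))$ samples in total.

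## I. INTRODUCTION

In many sensing problems the experimenter chooses a probing signal, and the physics determines the rest of the measurement matrix. The sample counts of Compressive Sensing (CS) are useful in such problems only if they survive this constraint.

The benchmark is a $d\times n$ matrix with independent Gaussian entries. If $d\ge Cs\log(en/s)$, then with high probability $\ell_1$ minimization recovers every $s$-sparse vector from its measurements [2], [3]. No matrix improves on this order [4], which we call the *Gaussian rate*. We show that convolution measurements cannot always reach it, however the input is designed. At near-linear sparsity, we determine the order of the number of experiments needed to reach it.

### A. Stacked Toeplitz Matrices

Let $a\in\mathbb R^n$, indexed by $0,\dots,n-1$, be the impulse response of a linear time-invariant system. In the $i$th *experiment*, a real input $x^{(i)}$ is applied and the outputs

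$$y_i(\tau)=(x^{(i)}*a)(\tau)=\sum_{t=0}^{n-1}a_t\,x^{(i)}(\tau-t),\qquad \tau\in I_i,$$

are recorded on a nonempty interval $I_i$ of integers. Together, $q$ experiments give $y=Xa$, where $X$ is a stack of $q$ Toeplitz blocks with $d=\sum_i|I_i|$ rows. We call $X$ a *$q$-experiment matrix*. A single input observed in $q$ bursts is a special case.

Throughout, $1\le s\le n$ and

$$\Lambda=\log(en/s),\qquad \sigma_s(v)=\min_{|S|\le s}\|v_{S^c}\|_1 .$$

A matrix $\Phi$ has the Restricted Isometry Property (RIP) of order $s$ with constant $\delta$ if $\big|\|\Phi a\|_2^2-\|a\|_2^2\big|\le\delta\|a\|_2^2$ for all $s$-sparse $a$. The letters $c,C$ denote positive constants, which are absolute unless a subscript indicates otherwise.

### B. Related Results

Sanandaji, Vincent and Wakin [1] studied one experiment with a white Gaussian input. Their concentration inequality loses a signal-dependent factor, at most $s$, relative to an unstructured matrix. They deduced the RIP from $O(s^2\Lambda)$ samples and raised the question of tightening the recovery guarantee. Krahmer, Mendelson and Rauhut [5] later obtained $O(s\log^2s\log^2n)$. Mendelson, Rauhut and Ward [6] reached the Gaussian rate for $s\le c\sqrt{n/\log n}$, using randomly placed output samples.

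These are upper bounds for random inputs. They leave open whether the Toeplitz structure itself has a cost. Section IV discusses further work and the origins of our tools.

### C. Main Results

The first theorem makes no assumption on the inputs.

**Theorem 1:** For every $\epsilon\in(0,1)$ there is a number $R_0(\epsilon)$ with the following property. Suppose that

$$R:=\frac{\log n}{q+\Lambda}\ge R_0(\epsilon),$$

and let $X$ be any $q$-experiment matrix with

$$d\le\min\{(1-\epsilon)n,\ s\Lambda R^{1/5}\}.\tag{1}$$

Then $\ker X$ contains a real vector $v\ne0$ with $\sigma_s(v)\le\epsilon\|v\|_1$.

Thus some nearly sparse system produces no observed output at all. The second theorem shows that the obstruction disappears once $q$ is a sufficiently large multiple of $\log n$.

**Theorem 2:** Let $X$ consist of $q$ experiments of $k$ samples each, so that $d=qk$, and let all input values be independent standard Gaussian variables. Let $\delta\in(0,1)$. If

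$$d\ge C\delta^{-6}s\Lambda\qquad\text{and}\qquad q\ge C\delta^{-4}\log(2k),\tag{2}$$

then $X/\sqrt d$ has the RIP of order $s$ with constant $\delta$, with probability at least $1-2e^{-c\delta^4q}$.

### D. Organization

Section II proves Theorem 1, and Section III proves Theorem 2. Section IV derives the consequences for system identification. Section V lists what remains open. Two auxiliary proofs are in the Appendix.

## II. PROOF OF THE LOWER BOUND

We first find one waveform that is almost in $\ker X$ after modulation by any of many frequencies. We then add suitable modulations of it, so that they interfere constructively only on a small set of times.

In this section $\epsilon$ is fixed, $R$ is sufficiently large, and $o(\cdot)$ refers to $R\to\infty$. The definition of $R$ gives

$$q,\ \Lambda,\ R\le\log n,\qquad s\ge n^{3/4}.$$

The kernel is taken over $\mathbb C$, and vectors are extended by zero to $\mathbb Z$. Write $e(y)=e^{2\pi \mathrm iy}$, $e_\theta(t)=e(\theta t)$ and $\hat f(\xi)=\sum_tf(t)e(-\xi t)$. On $\mathbb T=\mathbb R/\mathbb Z$, let $\|\xi\|$ be the distance to $0$, and let $|\Omega|$ denote Lebesgue measure.

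Set $\ell=\lceil2\log_2R\rceil$. Given a positive integer $u$, let $U$ be the uniform probability vector on $\{0,\dots,u-1\}$, and put

$$w=\ell u,\qquad b=U*\dots*U\ \ (\ell\text{ factors}),\qquad b_\theta=e_\theta b .$$

Then $b$ is a probability vector supported in $[0,w)$, and $\|b\|_\infty\le1/u$.

**Lemma 1:** We have

$$|\hat U(\xi)|\le\frac1{2u\|\xi\|},\qquad \|b_\theta*b_{\theta'}\|_1\le(u\|\theta-\theta'\|)^{-\ell}.\tag{3}$$

If $w<n$, there is a subspace $V\subset\mathbb C^{[0,n-w)}$ of codimension at most $d+qw$ such that $v*b_\theta\in\ker X$ for all $v\in V$ and $\theta\in\mathbb T$.

*Proof:* See Appendix A. ∎

**Definition 1:** For $g\in\mathbb C^n$, let $\Omega(g)$ be the closed set of $\theta\in\mathbb T$ for which $e_\theta g$ is within $\ell_1$ distance $1/R$ of $\ker X$. We call $g$ a *template* if

$$\|g\|_1=1,\qquad\|g\|_2^2\le n^{-1/2},\qquad\log\frac1{|\Omega(g)|}\le R^{-0.995}\log n .$$

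**Lemma 2:** If $g$ is a template, there are a real $v\ne0$ in $\ker X$ and a set $S$ such that $|S|\le R^{-0.205}\|g\|_0$ and $\|v_{S^c}\|_1\le\epsilon\|v\|_1$.

*Proof:* Let $\Omega=\Omega(g)$ and $r=\lfloor0.99\log_2R\rfloor$. Call $(\theta,\omega)\in\mathbb T\times\mathbb T^r$ a *cube* if $\theta+z\cdot\omega\in\Omega$ for every $z\in\{0,1\}^r$. We have $\int|\Omega\cap(\Omega-y)|\,dy=|\Omega|^2$. By induction on $r$ and Jensen's inequality, the set of cubes therefore has measure at least

$$|\Omega|^{2^r}\ge\exp(-R^{-0.005}\log n)\ge n^{-1/4}.\tag{4}$$

For any cube, the vector

$$f=\sum_{z\in\{0,1\}^r}e_{\theta+z\cdot\omega}\,g=e_\theta\,g\prod_{j=1}^r(1+e_{\omega_j})$$

is within $\ell_1$ distance $2^r/R\le R^{-0.01}$ of $\ker X$. Its modulus is $|f(t)|=|g(t)|G(t\omega)$, where $G(y)=\prod_j|1+e(y_j)|$.

Let $J(\alpha)=\int_0^1|1+e(y)|^\alpha dy$. Since $\int_0^1\log|1+e(y)|\,dy=0$, we have $J(\alpha)\ge1$. Direct integration gives

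$$J(1)=4/\pi,\qquad J'(1)/J(1)=\log(4/e).$$

Take $\mu=1.471<4/e$. Then $J(1)/\mu\le2^{-0.208}$, and we can fix an absolute $\kappa\in(0,1/2)$ such that

$$\mu^\kappa J(1-\kappa)<J(1).\tag{5}$$

We next choose a cube for which time averages are close to these integrals. For $\alpha\in\{1,1-\kappa\}$, the function $|1+e(y)|^\alpha$ is Hölder continuous of order greater than $1/2$. Its Fourier series converges absolutely by Bernstein's theorem. Hence the Fourier coefficients of $G^\alpha$ have absolute sum at most $C^r$.

If $\omega$ is uniform on $\mathbb T^r$ and $m\in\mathbb Z^r\setminus\{0\}$, then $m\cdot\omega$ is uniform on $\mathbb T$. Expanding $G^\alpha$ and applying Parseval's identity to each term gives, for any probability vector $\nu$,

$$\Big\|\sum_t\nu_tG(t\omega)^\alpha-J(\alpha)^r\Big\|_{L^2(d\omega)}\le C^r\|\nu\|_2 .$$

Apply this with both values of $\alpha$, to $\nu=|g|$ and to the uniform distribution on $\operatorname{supp}g$. Both choices satisfy $\|\nu\|_2^2\le\|g\|_2^2\le n^{-1/2}$. By Chebyshev's inequality, all four sums are within $1/2$ of their respective values $J(\alpha)^r\ge1$, outside a set of measure at most $16C^{2r}n^{-1/2}$. This is less than $n^{-1/4}$, because $C^{2r}$ is bounded by a power of $\log n$. By (4), some cube satisfies all four estimates.

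For this cube let $S=\{t\in\operatorname{supp}g:G(t\omega)>\mu^r\}$. Then

$$|S|\le2\,(J(1)/\mu)^r\|g\|_0\le R^{-0.205}\|g\|_0,$$

$$\|f\|_1\ge\tfrac12J(1)^r\ge\tfrac12,\qquad\|f_{S^c}\|_1\le2\mu^{\kappa r}J(1-\kappa)^r .$$

By (5), $\|f_{S^c}\|_1=o(\|f\|_1)$. A nearest vector $v\in\ker X$ to $f$ thus satisfies $\|v_{S^c}\|_1<\epsilon\|v\|_1$. Averaging over $\phi\in\mathbb T$ shows that some real vector $\operatorname{Re}(e(\phi)v)\in\ker X$ satisfies the same strict inequality. ∎

It remains to construct templates. The first construction is used when $n/s$ is small.

**Lemma 3:** If $d\le(1-\epsilon)n$, a template exists.

*Proof:* Take $u=\lfloor\epsilon n/(2(q+1)\ell)\rfloor$ in Lemma 1, so that $\dim V\ge\epsilon n/2$. Let $v$ be a standard complex Gaussian vector in $V$, and let $\theta$ be independent and uniform on $\mathbb T$. Put

$$f=(e_{-\theta}v)*b,\qquad\beta=\|b\|_2 .$$

Then $e_\theta f=v*b_\theta\in\ker X$.

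Given $\theta$, each $f(t)$ is a centered complex Gaussian variable of variance at most $\beta^2$. Also $\mathbf E\|f\|_2^2=\beta^2\dim V$. Consequently,

$$\mathbf E\|f\|_1\ge\frac{\sqrt\pi}{2\beta}\,\mathbf E\|f\|_2^2\ge\frac{\epsilon n\beta}4,\qquad\mathbf E\|f\|_1^2\le n^2\beta^2 .$$

By the Paley–Zygmund inequality, $\|f\|_1\ge\epsilon n\beta/8$ with probability at least $\epsilon^2/64$.

Let $L\subset\mathbb C^n$ be spanned by the vectors $e_{j/n}$ with $\|j/n\|\le1/u$. Then $\dim L\le2n/u+1\le C_\epsilon q\ell$. Let $f'$ be the component of $f$ orthogonal to $L$. At the remaining frequencies $j/n$, (3) gives $|\hat b|^2\le4^{1-\ell}|\hat U|^2$. Since $\mathbf E|\hat v(\xi)|^2\le n$ and $\beta^2\ge1/(\ell u)$, we obtain

$$\mathbf E\|f'\|_2^2\le4^{1-\ell}n/u,\qquad\mathbf E\|f'\|_1\le2\sqrt\ell\,R^{-2}n\beta .$$

Markov's inequality now shows that, with probability at least $\epsilon^2/128$, both $f\ne0$ and $\|f'\|_1\le\|f\|_1/(4R)$. On this event a multiple of $f$ is within $1/(2R)$ of the $\ell_1$ unit sphere of $L$.

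That sphere has a $1/(2R)$-net with at most $(1+4R)^{2\dim L}$ elements. The sets $\Omega(g)$, for $g$ in the net, together have measure at least $\epsilon^2/128$. One of them therefore satisfies

$$\log\frac1{|\Omega(g)|}\le C_\epsilon q\ell^2\le\frac{C_\epsilon\ell^2}{R}\log n\le R^{-0.995}\log n .$$

Fourier inversion gives $\|g\|_2^2\le\|g\|_\infty\le\dim L/n\le n^{-1/2}$. ∎

When $n/s$ is large, we need a template with small support. This step produces the factor $\Lambda$ in (1).

**Lemma 4:** If $n/s\ge R^{0.205}$ and $d\le s\Lambda R^{1/5}$, there is a template with $\|g\|_0\le s_0:=sR^{0.202}$.

*Proof:* Choose

$$p=\Big\lceil\frac{\ell^3q}\Lambda\Big\rceil,\quad u=\Big\lfloor\frac{s_0}{4p\ell}\Big\rfloor,\quad F=\Big\lfloor\frac u2\Big\rfloor,\quad M=\Big\lfloor\frac n{2pw}\Big\rfloor ,$$

where $w=\ell u$ as before. Then $u\ge n^{2/3}$, $s_0/8\le pw\le s_0/4$, and $n/s_0\le M\le4n/s_0$. The hypothesis gives $n/s_0\ge(n/s)^{0.01}$. Hence $\log(\sqrt M/2)\ge c\Lambda$ and $\log M\le\Lambda$. It follows that

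$$pF\log(\sqrt M/2)\ge\frac{c\,pw\Lambda}{\ell}\ge c\max\Big\{\frac{R^{0.002}d}{\ell},\ \ell^2qw\Big\}.$$

Since $\log(5R^2)\le C\ell$, for large $R$ we get

$$(\sqrt M/2)^{pF}>(5R^2)^{2(d+qw)}.\tag{6}$$

For a word $\pi\in\{0,\dots,M-1\}^p$, let $z_\pi$ put mass $1/p$ at each of the points $2w(iM+\pi(i))$, $0\le i<p$. Fix $\theta\in\mathbb T$ and let $\theta_j=\theta+j/F$ for $0\le j<F$. To a list of words $\Pi=(\pi_0,\dots,\pi_{F-1})$ associate

$$f_\Pi=\sum_je_{\theta_j}(z_{\pi_j}*b)\in\mathbb C^{[0,n-w)} .$$

The frequencies have spacing at least $2/u$, so (3) gives, for each $j$,

$$\|f_\Pi*b_{\theta_j}-e_{\theta_j}(z_{\pi_j}*b*b)\|_1\le2\sum_{i\ge1}(2i)^{-\ell}\le4R^{-2}.\tag{7}$$

In particular, every $f_\Pi$ has norm at most $2$ in the norm $N(f)=\max_j\|f*b_{\theta_j}\|_1$.

The quotient by $V$ has real dimension at most $2(d+qw)$. Its ball of radius $2$ is covered by $(5R^2)^{2(d+qw)}$ balls of radius $R^{-2}$. By (6), one of these balls receives more than $(2\sqrt M)^{pF}$ of the $M^{pF}$ lists. At most $(2\sqrt M)^{pF}$ lists differ from a given list in at most $pF/2$ letters. There are therefore lists $\Pi,\Pi'$ differing in more than $pF/2$ letters, and a vector $v\in V$, such that

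$$N(f_\Pi-f_{\Pi'}-v)\le2R^{-2}.\tag{8}$$

For at least $F/3$ indices $j$, the words $\pi_j$ and $\pi'_j$ differ in at least $p/4$ letters. For such an index put $h=(z_{\pi_j}-z_{\pi'_j})*b*b$. Translates of $b*b$ by distinct multiples of $2w$ have disjoint supports. Thus

$$\|h\|_1\ge\tfrac12,\qquad\|h\|_\infty\le1/u,\qquad\|h\|_0\le4pw\le s_0 .$$

By (7) and (8), $e_{\theta_j}h$ is within $10R^{-2}$ of $v*b_{\theta_j}\in\ker X$. Hence $\theta_j\in\Omega(g)$ for $g=h/\|h\|_1$.

These vectors $g$ belong to a family of size at most $M^{2p}$ that does not depend on $\theta$. For every $\theta$, the union of their sets $\Omega(g)$ contains at least a third of the points $\theta+j/F$. This union therefore has measure at least $1/3$, and some $g$ in the family satisfies

$$\log\frac1{|\Omega(g)|}\le\log3+2p\Lambda\le4\ell^3(q+\Lambda)\le R^{-0.995}\log n .$$

Finally, $\|g\|_2^2\le2/u\le n^{-1/2}$. ∎

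*Proof of Theorem 1:* Take a template from Lemma 3 if $n/s\le R^{0.205}$, and from Lemma 4 otherwise. In both cases $\|g\|_0\le sR^{0.205}$, so the set $S$ in Lemma 2 has at most $s$ elements. ∎

## III. CONCENTRATION BOUNDS FOR SEVERAL EXPERIMENTS

White noise has independent components in disjoint frequency bands. A sparse signal can spread its energy very unevenly over these bands, which is the non-uniformity observed in [1]. The next lemma controls all distributions of energy at once, at only an additive cost.

Let $T$ be the set of $s$-sparse vectors with $\|a\|_2\le1$, and let $\|z\|_{[s]}=\max_{a\in T}\langle z,a\rangle$. Consider positive semidefinite $n\times n$ matrices $\Sigma_1,\dots,\Sigma_F$ with

$$\sum_j\Sigma_j\preceq I,\qquad(\Sigma_j)_{tt}\le1/F\quad\text{for all }j,t.\tag{9}$$

**Lemma 5:** Assume (9). Let $\zeta_1,\dots,\zeta_F$ be independent standard Gaussian vectors in $\mathbb R^n$, and put

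$$W=\max_{\|\lambda\|_2\le1}\Big\|\sum_j\lambda_j\Sigma_j^{1/2}\zeta_j\Big\|_{[s]}.$$

Then $\mathbf EW\le C\big(\sqrt{s\Lambda/F}+\sqrt{\log(2F)}\big)$.

*Proof:* The points of $(2\sqrt F)^{-1}\mathbb Z^F$ in the unit ball form a $1/2$-net of that ball. At the cost of a factor $2$, we may maximize over this net. Let $\lambda$ be a maximizer, and order the indices so that $|\lambda_{j_1}|\ge\dots\ge|\lambda_{j_F}|$. Break all ties by fixed rules. Each label $c_r=(j_r,\lambda_{j_r})$ takes at most $M=F(4\sqrt F+1)$ values.

Reveal the random variables in the order

$$c_1,\ \zeta_{j_1},\ c_2,\ \zeta_{j_2},\ \dots$$

Let $P_r$ be the conditional probability of the observed label $c_r$, given everything before it. Let $\mathcal G_r$ be the information available just after $c_r$ is revealed. Let $\varphi_r$ be the conditional density of $\zeta_{j_r}$ given $\mathcal G_r$, relative to standard Gaussian measure and evaluated at the observed vector.

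Fix a value of $(c_1,\dots,c_r)$. The joint law of the corresponding $r$ Gaussian vectors, restricted to the event that these labels occur, is dominated by standard Gaussian measure. The conditional densities therefore exist, and the restricted law has density at most $1$. By the chain rule this density is $\prod_{i\le r}P_i\varphi_i$. Thus, almost surely,

$$\sum_{i\le r}\log\varphi_i\le\sum_{i\le r}\log(1/P_i)\qquad\text{for every }r .$$

The weights $\lambda_{j_r}^2$ are nonincreasing, so summation by parts gives

$$\sum_r\lambda_{j_r}^2\log\varphi_r\le\sum_r\lambda_{j_r}^2\log(1/P_r).$$

Now $\log(1/P_r)\le2\log M+1/(M^2P_r)$ and $\mathbf E[1/P_r]\le M$. The negative part of $\log\varphi_r$ has expectation at most $1/e$, so we may take expectations term by term. Writing $K_r=\mathbf E[\log\varphi_r\mid\mathcal G_r]$ for the conditional relative entropy, we obtain

$$\mathbf E\sum_r\lambda_{j_r}^2K_r\le2\log M+1.\tag{10}$$

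Talagrand's transportation inequality [7] states that a law with relative entropy $K$ with respect to standard Gaussian measure can be coupled to that measure with mean squared distance at most $2K$. The coupling can be taken to be the coordinate-by-coordinate quantile map, which depends measurably on the law.

Apply this conditionally on $\mathcal G_r$. We obtain a vector $\zeta'_r$, determined by $\mathcal G_r$ and $\zeta_{j_r}$, which is standard Gaussian given $\mathcal G_r$ and satisfies $\mathbf E[\|\zeta_{j_r}-\zeta'_r\|_2^2\mid\mathcal G_r]\le2K_r$. Split the maximizing sum as $Y+Z$, where

$$Y=\sum_r\lambda_{j_r}\Sigma_{j_r}^{1/2}(\zeta_{j_r}-\zeta'_r),\qquad Z=\sum_r\lambda_{j_r}\Sigma_{j_r}^{1/2}\zeta'_r .$$

By (9), the matrix $[\Sigma_1^{1/2}\cdots\Sigma_F^{1/2}]$ has operator norm at most $1$. Hence (10) gives $\mathbf E\|Y\|_2^2\le4\log M+2$.

Each coordinate $Z_t$ is a sum of conditionally centered Gaussian increments, whose conditional variances add up to at most $1/F$. Thus $\mathbf Ee^{\alpha Z_t}\le e^{\alpha^2/(2F)}$ for all real $\alpha$, and so $\mathbf Ee^{FZ_t^2/4}\le\sqrt2$. Two applications of Jensen's inequality give

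$$\frac F{4s}\,\mathbf E\|Z\|_{[s]}^2\le\log\Big(\frac1s\sum_t\mathbf Ee^{FZ_t^2/4}\Big)\le\Lambda .$$

Adding the bounds for $Y$ and $Z$ proves the lemma. ∎

A Gaussian comparison converts this into a two-sided estimate.

**Lemma 6:** Assume (9). Let $g_{ij}\sim\mathcal N(0,\Sigma_j)$, for $i\le m$ and $j\le F$, be independent, and put

$$D=\max_{a\in T}\Big|\Big(\sum_{i,j}\langle g_{ij},a\rangle^2\Big)^{1/2}-\Big(m\sum_ja^{\mathsf T}\Sigma_ja\Big)^{1/2}\Big| .$$

For every $p\ge2$,

$$\|D\|_{L^p}\le C\big(\sqrt{s\Lambda/F}+\sqrt{\log(2F)+p}\big).$$

*Proof:* See Appendix B. ∎

We return to convolution. Extend the inputs to independent white Gaussian sequences on $\mathbb Z$. For a real window $\psi\in\ell_1(\mathbb Z)$, define

$$Q_\psi(a)=\Big(\sum_{i=1}^q\|\psi\cdot(x^{(i)}*a)\|_2^2\Big)^{1/2},\qquad\Delta_\psi=\max_{a\in T}\big|Q_\psi(a)-\sqrt q\,\|\psi\|_2\|a\|_2\big| .$$

**Lemma 7:** Suppose that $q$ is even, $F$ is a positive integer, and $\hat\psi$ vanishes outside an arc of length $1/F$. Then, for $p\ge2$,

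$$\|\Delta_\psi\|_{L^p}\le C\|\hat\psi\|_\infty\Big(\frac{\sqrt{s\Lambda}}F+\sqrt{\frac{\log(2F)+p}F}\Big).$$

*Proof:* Normalize so that $\|\hat\psi\|_\infty=1$. For $i\le m=q/2$, set $z^{(i)}=x^{(2i-1)}+\mathrm i\,x^{(2i)}$ and

$$u_i(\theta,a)=\sum_\tau\psi(\tau)e(-\theta\tau)(z^{(i)}*a)(\tau).$$

Parseval's identity gives

$$Q_\psi(a)^2=\frac1F\int_0^1\sum_{i\le m}\sum_{j\le F}|u_i(\theta+j/F,a)|^2\,d\theta.\tag{11}$$

As a linear functional of $z^{(i)}$, the variable $u_i(\theta,a)$ has coefficients $c_t$ with $\sum_tc_te(\xi t)=\hat\psi(\theta-\xi)\hat a(\xi)$. For the $F$ frequencies $\theta+j/F$, these transforms have essentially disjoint supports. The sequences $z^{(i)}$ are circularly symmetric and Gaussian. For fixed $\theta$, the random linear maps $a\mapsto u_i(\theta+j/F,a)$ are therefore independent over $(i,j)$.

Their real parts have the form $\langle g_{ij},a\rangle$, with covariance matrices determined by

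$$a^{\mathsf T}\Sigma_j(\theta)a=\int_0^1|\hat\psi(\theta+j/F-\xi)|^2|\hat a(\xi)|^2d\xi .$$

These matrices satisfy (9), and the imaginary parts have the same law. Let $D_1(\theta)$ and $D_2(\theta)$ be the two resulting deviations in Lemma 6. We also have

$$\frac1F\int_0^1 2m\sum_ja^{\mathsf T}\Sigma_j(\theta)a\,d\theta=q\|\psi\|_2^2\|a\|_2^2 .$$

Comparing this with (11) by the triangle inequality in $L^2(\mathbb T;\mathbb R^2)$ gives

$$\Delta_\psi^2\le\frac1F\int_0^1\big(D_1(\theta)^2+D_2(\theta)^2\big)\,d\theta .$$

Minkowski's inequality and Lemma 6 finish the proof. ∎

*Proof of Theorem 2:* First suppose that $q$ is even. By stationarity, we may assume that every observation interval is $I=\{1,\dots,k\}$. Then $\|Xa\|_2=Q_{\mathbf 1_I}(a)$. Set

$$\eta=\delta/60,\qquad F=\max\{1,\lfloor\eta^2k\rfloor\},$$

so that $\eta^2k/2\le F\le k$.

Suppose that $\eta^2k\ge1$. Selberg's construction [8] gives continuous integrable functions

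$$S_-\le\mathbf 1_{[1/2,\,k+1/2]}\le S_+$$

on $\mathbb R$, with Fourier transforms supported in $[-1/(2F),1/(2F)]$ and with integrals $k\pm2F$. Let $\psi_1$ and $\psi_2$ be the restrictions of $S_+$ and $S_+-S_-$ to $\mathbb Z$. They are nonnegative. By Poisson summation, they satisfy the support condition of Lemma 7, and their sums are $k+2F$ and $4F$. Therefore

$$|\mathbf 1_I-\psi_1|\le\psi_2,\qquad\|\hat\psi_1\|_\infty,\|\hat\psi_2\|_\infty\le4k,\qquad\|\psi_2\|_2\le4\eta\sqrt k,\tag{12}$$

where the last bound follows from $\|\psi_2\|_2^2\le(4F)^2/F$.

If $\eta^2k<1$, take $\psi_1=\mathbf 1_I$ and $\psi_2=0$. Then (12) still holds, and the support condition is vacuous because $F=1$.

In both cases, (12) and the triangle inequality give

$$\max_{a\in T}\big|\|Xa\|_2-\sqrt d\,\|a\|_2\big|\le\Delta_{\psi_1}+\Delta_{\psi_2}+8\eta\sqrt d .$$

By Lemma 7,

$$\frac{\|\Delta_{\psi_1}+\Delta_{\psi_2}\|_{L^p}}{\sqrt d}\le C\Big(\eta^{-2}\sqrt{\frac{s\Lambda}d}+\eta^{-1}\sqrt{\frac{\log(2k)+p}q}\Big).$$

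Take $p=c\eta^4q$ with $c$ small. If the constant in (2) is large enough, then $p\ge2$ and the right side is at most $\eta/e$. By Markov's inequality, the maximum above is at most $9\eta\sqrt d$ with probability at least $1-e^{-p}$. This gives the RIP with constant $\delta/2$.

For odd $q$, the quantity $\|Xa\|_2^2$ lies between its values for $q-1$ and $q+1$ experiments. Apply the even case to both, and use $q\ge3/\delta$. ∎

## IV. SYSTEM IDENTIFICATION

### A. Related Work

Lower bounds above the Gaussian rate are known for randomly selected Fourier rows [9] and Walsh rows [10]. The closest precedent for Theorem 1 is Bourgain's observation that the $L_1$ and $L_2$ norms cannot be uniformly equivalent on the span of a fixed proportion of the Walsh functions; see [11], [12]. That argument finds an affine subspace in a dense set. Lemma 2 replaces the subspace by a cube, using the classical argument of Hilbert and Szemerédi, and estimates the resulting Riesz product. Lemmas 3 and 4 make the method apply to arbitrary Toeplitz kernels, which need not contain any character. The packing step in Lemma 4 is a frequency-localized form of the volume argument in [4].

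In Lemma 5, the sequential coupling follows Marton [13] and Talagrand [7]. Processing amplitudes in decreasing order, and weighting their description lengths by the squared amplitudes, is related to the entropic descent of Burstein, Iosevich and Krause [14]. They prove the RIP for randomly sampled flat unitary matrices with $O(s\log(2en/s)\log(2s))$ rows. Lemma 6 uses a block version of Gordon's comparison; related versions are developed in [15].

### B. Recovery Conditions

We consider two uniform guarantees.

**Definition 2:** A matrix $X$ permits *$\ell_1$ recovery* of order $s$ if every $s$-sparse $a$ is the unique minimizer of $\|z\|_1$ subject to $Xz=Xa$. It permits *$K$-stable recovery* of order $s$ if some map $\mathcal D$ satisfies

$$\|a-\mathcal D(Xa)\|_1\le K\sigma_s(a)\qquad\text{for all }a\in\mathbb R^n.\tag{13}$$

The vector $v$ of Theorem 1 rules out the first guarantee if $\epsilon<1/2$. Indeed, let $S$ index its $s$ largest entries. Then $v_S$ and $-v_{S^c}$ have the same measurements, and the latter has smaller $\ell_1$ norm. It rules out the second guarantee if $K\epsilon<1$, since (13) forces $\mathcal D(0)=0$.

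**Corollary 1:** Fix $K\ge1$, and let $n\to\infty$ with $s=n^{1-o(1)}$. Every Toeplitz matrix that permits $\ell_1$ recovery or $K$-stable recovery of order $s$ has

$$d\ge\min\big\{(1-o(1))n,\ \tfrac12\,s\Lambda^{4/5}(\log n)^{1/5}\big\}.$$

In particular, $d\ge(1-o(1))n$ if $s/n$ is bounded away from zero.

*Proof:* With $q=1$ we have $R\ge\log n/(2\Lambda)\to\infty$. Theorem 1 therefore applies to each fixed small $\epsilon$ once $n$ is large. ∎

**Corollary 2:**

(i) For all $n\ge2$ and $1\le s\le n/2$, there is a design with $q\le C\log n$ white Gaussian experiments and $d\le Cs\Lambda$ samples that permits both $\ell_1$ recovery and $C$-stable recovery of order $s$, with probability at least $1-1/n$.

(ii) For all $A,K\ge1$ there is $\gamma>0$ such that the following holds for large $n$. If $s\ge n^{1-\gamma}$, and a $q$-experiment matrix with $d\le\min\{n/2,\,As\Lambda\}$ permits $\ell_1$ recovery or $K$-stable recovery of order $s$, then $q\ge\gamma\log n$.

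*Proof:* The RIP of order $2s$ with constant below $\sqrt2-1$ implies both guarantees, with a stability constant depending only on the RIP constant [3]. For (i), apply Theorem 2 at order $2s$ with $\delta=1/3$, $q=\lceil C_1\log n\rceil$ and $k=\lceil C_2s\Lambda/q\rceil$, for suitable constants $C_1,C_2$. Since $\log n\le s\Lambda\le n$, we have $\log(2k)\le C\log n$ and $d\le Cs\Lambda$.

For (ii), take $\epsilon=1/(3K)$. If $q<\gamma\log n$, then $R\ge1/(3\gamma)$ for large $n$. Choose $\gamma$ so that $1/(3\gamma)\ge\max\{R_0(\epsilon),A^5\}$. Theorem 1 then rules out both guarantees. ∎

**Remark 1:** The lower bounds for $K$-stable recovery also hold when the inputs are chosen by a deterministic rule from earlier observed outputs. Run the rule on $a=0$, and let $X$ be the resulting matrix. By induction on time, every $v\in\ker X$ produces the same inputs and the same zero observations. The estimate returned for $v$ is therefore $0$, and Theorem 1 applies as before.

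**Remark 2:** After preprocessing the inputs, the matrix in Corollary 2(i) can be applied in $O(n\log n)$ operations. Cut $a$ into pieces of length $k$, transform each piece once, accumulate the products in the frequency domain, and invert once per experiment. The fast RIP constructions with the optimal number of rows in [16], [17] achieve this running time for $s$ up to about $\sqrt n$.

## V. CONCLUSION

At sparsity $n^{1-o(1)}$ and with at most $n/2$ samples, no input lets a single convolution experiment match an unstructured matrix for uniform $\ell_1$ or stable recovery. In this regime, the number of experiments needed to reach the Gaussian rate has order exactly $\log n$, and white Gaussian inputs attain it.

The lower bound is asymptotic, and the constant $R_0(\epsilon)$ in its proof is very large. We do not know whether the exponent $1/5$ can be raised to $1$. The powers of $\delta$ in Theorem 2 have not been optimized. Our results do not address the sample complexity of a single experiment when $s\le n^{1-\gamma}$ for a fixed $\gamma>0$, beyond constant factors.

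## APPENDIX

### A. Proof of Lemma 1

*Proof:* The sum of $e(\xi t)$ over any interval of integers has modulus at most $1/(2\|\xi\|)$. This gives the bound on $\hat U$. It also shows that each entry of $(e_\theta U)*(e_{\theta'}U)$ has modulus at most $1/(2u^2\|\theta-\theta'\|)$. There are fewer than $2u$ nonzero entries, so the $\ell_1$ norm is at most $1/(u\|\theta-\theta'\|)$. The $\ell$-fold convolution power of this vector is $b_\theta*b_{\theta'}$, which proves (3).

Let $V$ consist of the vectors $v$ supported in $[0,n-w)$ for which $x^{(i)}*v$ vanishes on $I_i-\{0,\dots,w\}$ for every $i$. Each $I_i$ is an interval, so these are $d+qw$ linear conditions. The shifts of such a $v$ by $0,\dots,w$ all lie in $\ker X$, and $v*b_\theta$ is a linear combination of them. ∎

### B. Proof of Lemma 6

*Proof:* Put $a_j=\Sigma_j^{1/2}a$ and $B(a)=(\sum_j\|a_j\|_2^2)^{1/2}$, so that $B(a)\le1$ on $T$. Let $G_j$ be independent $m\times n$ standard Gaussian matrices. We may represent the random norm in the lemma as

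$$Q(a)=\Big(\sum_j\|G_ja_j\|_2^2\Big)^{1/2}=\max_{\|y\|_2\le1}\sum_j\langle y_j,G_ja_j\rangle ,$$

where $y=(y_1,\dots,y_F)\in(\mathbb R^m)^F$. Take further independent standard Gaussian variables $\chi_j\in\mathbb R$, $\zeta_j\in\mathbb R^n$ and $h_j\in\mathbb R^m$, and define

$$Y_1(a,y)=\sum_j\big(\langle y_j,G_ja_j\rangle+\chi_j\|y_j\|_2\|a_j\|_2\big),$$

$$Y_2(a,y)=\sum_j\big(\|y_j\|_2\langle\zeta_j,a_j\rangle+\|a_j\|_2\langle h_j,y_j\rangle\big).$$

At the pair of indices $(a,y)$ and $(a',y')$, the covariance of $Y_1$ minus that of $Y_2$ equals

$$\sum_j\big(\|y_j\|_2\|y'_j\|_2-\langle y_j,y'_j\rangle\big)\big(\|a_j\|_2\|a'_j\|_2-\langle a_j,a'_j\rangle\big).$$

This is nonnegative, and it vanishes when $a=a'$. Under these two conditions, the inequalities of Slepian and Gordon [18, Sec. 3.3] apply with arbitrary deterministic thresholds. For $\Psi_i(a)=\max_yY_i(a,y)-\sqrt m\,B(a)$, they give

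$$\mathbf E\max_T\Psi_1\le\mathbf E\max_T\Psi_2,\qquad\mathbf E\min_T\Psi_1\ge\mathbf E\min_T\Psi_2 .$$

The passage from finite to compact index sets is by continuity.

With $W$ as in Lemma 5, we have, for all $a\in T$,

$$|\Psi_2(a)|\le H:=W+\max_j\big|\|h_j\|_2-\sqrt m\big|,$$

$$\big|Q(a)-\sqrt m\,B(a)-\Psi_1(a)\big|\le\max_j|\chi_j| .$$

Since $\Psi_1(0)=0$, we also have $\max_T|\Psi_1|\le\max_T\Psi_1-\min_T\Psi_1$. Lemma 5 and Gaussian concentration therefore give

$$\mathbf ED\le2\,\mathbf EH+\mathbf E\max_j|\chi_j|\le C\big(\sqrt{s\Lambda/F}+\sqrt{\log(2F)}\big).$$

Finally, $D$ is a $1$-Lipschitz function of $(G_j)$ in the Frobenius norm, so $\|D\|_{L^p}\le\mathbf ED+C\sqrt p$. ∎
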